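# A Randomized Smoothing Projected Gradient Method for Nonsmooth Equations of Maximal Rank, with a Matching κ⁴ Lower Bound for Underdetermined Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how the oracle complexity of solving Lipschitz systems of $m\le n$ equations in $n$ unknowns depends on their condition number, under Clarke's maximal rank condition. Suppose that all generalized Jacobians lie in one convex set of matrices with singular values in $[\mu,L]$, and let $\kappa=L/\mu$. Given $\mu$ and $L$, a randomized smoothing projected gradient method reduces the residual by a factor $\varepsilon$ with an expected number $O(\kappa^4\log(1/\varepsilon))$ of function values and transposed Jacobian-vector products, in every dimension and without semismoothness. Our main result is that the exponent 4 is optimal. For large $\kappa$, every randomized algorithm needs $\Omega(\kappa^4)$ calls to halve the residual of some strongly semismooth underdetermined system of dimension polynomial in $\kappa$. This holds even if each call reveals all local information, including the whole generalized Jacobian. For square systems only the upper bound is proved.

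**Keywords:** Nonsmooth equations, Generalized Jacobian, Smoothing technique, Projected gradient method, Oracle complexity

**AMS Classification** 90C30 65H10 90C60

## 1. Introduction

The subject of this paper is the system

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^m$ is locally Lipschitz, $m\le n$, and $\Omega$ is a box or the whole space. Complementarity problems and KKT systems lead to (1) with $m=n$, and inequalities with slack variables typically lead to $m<n$; see [10].

The classical regularity condition for (1) asks that all matrices in Clarke's generalized Jacobian have rank $m$. It underlies the inverse function and open mapping theorems for Lipschitz maps [4, 18]. For $m=n$, together with semismoothness, it gives local superlinear convergence of Newton's method [19]. Without semismoothness Newton's method can fail [15]. Even with it, the radius of convergence depends on more than the condition number.

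Newton-type methods solve a linear system at every step. To avoid this, Yu, Liu and Kong [22] applied a spectral projected gradient method to a smoothed version of $\frac12\|F\|^2$ and studied its limit points. Their work raises two questions. How many such cheap steps are needed to solve a regular nonsmooth system? How many can be saved by working with whole Jacobians? For an affine system with condition number $\kappa$, the residual is halved with $O(\kappa)$ matrix-vector products [17], whereas one evaluation of the Jacobian solves the problem. Lower bounds for smooth systems are studied in [23].

Complexity results in the nonsmooth setting have mainly concerned stationary points of scalar functions. Randomized methods find Goldstein stationary points at a cost independent of the dimension [5, 6, 24]. Deterministic methods cannot [7, 11, 13], and further lower bounds are given in [12, 14]. Applied to $\|F\|$, the upper bounds suggest a cost of order $\kappa^4$ for halving the residual. The lower bounds do not show that this is necessary, since the maximal rank condition provides a great deal of extra structure. Indeed, under this condition the residual of a single equation can be halved at cost $O(\kappa^2)$ (Remark 3.1).

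We answer both questions for the class of systems with $m\le n$ whose generalized Jacobians lie in a convex set with condition number $\kappa$.

* A randomized method that solves no linear systems halves the residual at expected cost $O(\kappa^4)$ and converges linearly (Theorem 3.1).
* For large $\kappa$, no randomized algorithm using local information does better than $\Omega(\kappa^4)$, even on strongly semismooth systems (Theorem 4.1). The hard systems are unconstrained and underdetermined, with $n=O(\kappa^{12})$.

Thus, in the worst case over this class, Jacobian matrices, directional derivatives and higher derivatives save at most a constant factor. To our knowledge this is the first sharp complexity bound for this class.

The upper bound adapts the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona [5] and uses smoothing by averaging [8]. The main contribution is the lower bound. It draws on four known ideas: the maximum of hidden linear forms [16], chains whose links must be found in order [3], hiding by random directions [21], and multiplying the length of a chain by a cost per link [1]. The new difficulty is that *every convex combination* of Jacobians, taken at arbitrary points, must remain well conditioned.

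Section 2 gives the assumptions and the algorithm, and Section 3 its convergence analysis. Section 4 proves the lower bound. Section 5 lists what remains open.

## 2. Preliminaries and Algorithm

Norms are Euclidean, $a_+=\max\{a,0\}$, and $P_C$ is the projection onto a closed convex set $C$. We write $F'(x)$ for the Jacobian, which exists almost everywhere, and $\partial F(x)$ for Clarke's generalized Jacobian. The set $\partial F(x)$ does not change if the Jacobians on a null set are ignored in its definition [9].

**Definition 2.1** Let $0<\mu\le L$, and let $\mathcal K\subset\mathbb R^n$ be a closed convex cone with nonempty interior. We say that $F$ has *maximal rank on $X$ with constants $(\mu,L)$* if there is a convex set $\mathcal J$ of $m\times n$ matrices such that $\partial F(x)\subset\mathcal J$ for all $x\in X$ and

$$\|V\|\le L,\qquad \|P_{\mathcal K}(-V^Ty)\|\ge\mu\|y\|\qquad\text{for all }V\in\mathcal J,\ y\in\mathbb R^m. \tag{2}$$

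The *condition number* is $\kappa=L/\mu$.

For $\mathcal K=\mathbb R^n$, condition (2) says that all singular values lie in $[\mu,L]$. A general cone allows for active bounds, and (2) is then a uniform version of Robinson's constraint qualification [20].

**Definition 2.2** An oracle is *local* if its answer at $x$ is the same for any two maps that agree on a neighborhood of $x$ (see [14]). An algorithm chooses each query point as a measurable function of the previous answers and of its random seed. Its output counts as a query.

A local oracle may return $F(x)$, the whole set $\partial F(x)$, directional derivatives, and all higher derivatives that exist. Our algorithm needs only values $F(x)$ and products $F'(x)^Ty$.

Let $\xi$ be uniformly distributed on $\{\xi\in\mathcal K:\|\xi\|\le1\}$. We use the smoothing

$$G(t,x)=\mathbb E\,F(x+t\xi).$$

It is never evaluated; the algorithm only samples its derivative.

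**Algorithm 2.1**

Step 0. Choose $x_0\in\Omega$. Set $M=\lceil400\kappa^2\rceil$ and $k=0$.

Step 1. If $F(x_k)=0$, stop. Otherwise set

$$y=\frac{F(x_k)}{\|F(x_k)\|},\quad h=\frac{\mu\|F(x_k)\|}{2L^2},\quad t=\frac hM,\quad \lambda=\frac{t}{L\sqrt M},$$

and let $C=\{\Delta\in\mathcal K:\|\Delta\|\le t\}$.

Step 2. Set $z_1=x_k$ and $\Delta_1=0$. For $i=1,\dots,M$, draw $s_i$ uniformly from $[0,1]$ and a copy $\xi_i$ of $\xi$, all independently, and compute

$$g_i=F'(z_i+s_i\Delta_i+t\xi_i)^Ty,\qquad z_{i+1}=z_i+\Delta_i,\qquad \Delta_{i+1}=P_C(\Delta_i-\lambda g_i).$$

Step 3. If

$$\|F(z_{M+1})\|^2\le\Big(1-\frac1{2\kappa^2}\Big)\|F(x_k)\|^2, \tag{3}$$

set $x_{k+1}=z_{M+1}$. Otherwise set $x_{k+1}=x_k$. Increase $k$ by one and go to Step 1.

The sample points have densities, so the Jacobians in Step 2 exist almost surely. The following estimate is the standard regret bound of [25].

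**Lemma 2.1** If $\|g_i\|\le L$ for all $i$, then $\sum_{i=1}^M\langle g_i,\Delta_i-\Delta\rangle\le Lt\sqrt M$ for every $\Delta\in C$.

Proof. Since $P_C$ is nonexpansive,

$$2\lambda\langle g_i,\Delta_i-\Delta\rangle\le\|\Delta_i-\Delta\|^2-\|\Delta_{i+1}-\Delta\|^2+\lambda^2L^2 .$$

Summing over $i$ gives the bound $t^2/(2\lambda)+\lambda ML^2/2=Lt\sqrt M$. ∎

## 3. Global convergence

In this section we assume that $F$ has maximal rank with constants $(\mu,L)$ on the convex set

$$X=\{x\in x_0+\mathcal K:\ \|x-x_0\|\le2\|F(x_0)\|/\mu\},$$

and that $X\subset\Omega$. In particular, $F$ is $L$-Lipschitz on $X$.

**Lemma 3.1** All points used by Algorithm 2.1 lie in $X$, and

$$\|x_{k+1}-x_k\|\le\frac2\mu\big(\|F(x_k)\|-\|F(x_{k+1})\|\big). \tag{4}$$

Proof. If (3) holds, the residual drops by at least $\|F(x_k)\|/(4\kappa^2)$, while the step has length at most $h=\|F(x_k)\|/(2\mu\kappa^2)$. This gives (4), which is trivial if (3) fails. By induction, $x_k\in x_0+\mathcal K$ and

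$$\|x_k-x_0\|\le\frac2\mu\big(\|F(x_0)\|-\|F(x_k)\|\big).$$

Every point used in iteration $k$ lies in $x_k+\mathcal K$, within distance $h+t\le\|F(x_k)\|/\mu$ of $x_k$. Hence it lies in $X$. ∎

**Lemma 3.2** Given the past, each iteration satisfies (3) with probability at least $3/4$.

Proof. Let $\bar V$ be the average of the $M$ sampled Jacobians. Then $\bar V\in\mathcal J$ by convexity, and $\sum_i g_i=M\bar V^Ty$. By (2),

$$\min_{\Delta\in C}\sum_i\langle g_i,\Delta\rangle=-Mt\,\|P_{\mathcal K}(-\bar V^Ty)\|\le-\mu h .$$

Lemma 2.1 therefore gives $\sum_i\langle g_i,\Delta_i\rangle\le-\mu h+Lt\sqrt M$.

Put $\psi(z)=\langle y,G(t,z)\rangle$. By Fubini's theorem, for almost every $\xi_i$ the map $F$ is differentiable at almost every point of the segment $z_i+t\xi_i+[0,1]\Delta_i$. Hence the conditional mean of $\langle g_i,\Delta_i\rangle$, given the earlier samples, is $\psi(z_{i+1})-\psi(z_i)$. Its conditional variance is at most $L^2t^2$. By Chebyshev's inequality for martingales, with probability at least $3/4$,

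$$\psi(z_{M+1})-\psi(z_1)\le-\mu h+3Lt\sqrt M .$$

We have $\|G(t,z_i)-F(z_i)\|\le Lt$ and $Lt\sqrt M=Lh/\sqrt M\le\mu h/20$. So on this event

$$\langle y,F(z_{M+1})-F(x_k)\rangle\le-\tfrac34\mu h. \tag{5}$$

It follows that

$$\|F(z_{M+1})\|^2\le\|F(x_k)\|^2-\tfrac32\mu h\|F(x_k)\|+L^2h^2=\Big(1-\frac1{2\kappa^2}\Big)\|F(x_k)\|^2 .\qquad∎$$

**Theorem 3.1** Under the assumptions of this section, the iterates of Algorithm 2.1 converge almost surely to a solution $x^*\in X$ of (1), and $\|x_k-x^*\|\le2\|F(x_k)\|/\mu$. For $0<\varepsilon\le1/2$, the expected number of iterations until $\|F(x_k)\|\le\varepsilon\|F(x_0)\|$ is at most $\frac43\lceil4\kappa^2\ln(1/\varepsilon)\rceil$. The expected number of oracle calls is therefore $O(\kappa^4\ln(1/\varepsilon))$, with an absolute constant.

Proof. Each iteration satisfying (3) multiplies the residual by at most $e^{-1/(4\kappa^2)}$. Lemma 3.2 gives the bound on the number of iterations and shows that $F(x_k)\to0$ almost surely. By (4), the sequence is Cauchy and satisfies the stated error bound. Each iteration uses $M$ products and one new function value. ∎

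The assumptions hold locally under the classical condition. Let $x^*$ solve (1), and let $\mathcal K$ be the tangent cone at $x^*$ of a box $\Omega$ with nonempty interior. Suppose that $V\mathcal K=\mathbb R^m$ for all $V\in\partial F(x^*)$. By compactness, (2) holds with some $\mu$ and $L$ on a convex neighborhood $\mathcal J$ of $\partial F(x^*)$. By upper semicontinuity of $\partial F$, Theorem 3.1 applies to every feasible $x_0$ close to $x^*$.

For a square system with nonsingular $\partial F(x^*)$ and $x^*$ on the boundary, one can instead take $\mathcal K=\mathbb R^n$, allow evaluations outside $\Omega$, and project the result onto $\Omega$.

**Remark 3.1** Suppose that $m=1$, $\Omega=\mathcal K=\mathbb R^n$, and $F$ has maximal rank on $\mathbb R^n$. The proof of (5) is then valid for every $h>0$. With $h=2|F(x_0)|/\mu$, one iteration finds a sign change with probability at least $3/4$, and bisection finishes the solution. The expected cost is $O(\kappa^2+\log(1/\varepsilon))$. So no scalar example can prove the lower bound below.

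## 4. The lower bound

From now on $\Omega=\mathcal K=\mathbb R^n$ and $x_0=0$.

The hard system has $N\approx\kappa^2$ *links*. The first equation can be improved by moving along a hidden direction in link 1. Doing so activates a steep equation that stops this movement, and at the same time switches on link 2, and so on. Each hidden direction is an average of $N$ orthogonal vectors, and a query reveals at most one of them. The total cost is of order $N^2$.

### 4.1. The construction

For $v\in\mathbb R^N$ let

$$\Lambda(v)=\min\Big\{c\in\mathbb R:\ \sum_{b=1}^N\lceil v_b-c\rceil\le0\Big\}.$$

The minimum exists because the sum is nonincreasing and right-continuous in $c$. Define the *active set* and an integer by

$$A(v)=\{b:\ v_b-\Lambda(v)\in\mathbb Z\},\qquad I(v)=\sum_{b\notin A(v)}\lceil v_b-\Lambda(v)\rceil .$$

The function $\Lambda$ stays close to the mean of all coordinates, but locally it depends only on the active ones.

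**Lemma 4.1** (i) The function $\Lambda$ is piecewise affine on bounded sets and $1$-Lipschitz in the maximum norm. It satisfies

$$\Lambda(v+c\mathbf 1)=\Lambda(v)+c,\qquad 0\le\Lambda(v)-\frac1N\sum_bv_b\le1 .$$

(ii) For all $v'$ near $v$,

$$\Lambda(v')=\min\Big\{c:\ \sum_{b\in A(v)}\lceil v'_b-c\rceil\le-I(v)\Big\}.$$

Proof. (i) The value $\Lambda(v)$ is the minimum of $\max_b(v_b-k_b)$ over integer vectors $(k_b)$ with $\sum_b k_b\le0$. On a bounded set only finitely many such vectors matter. This gives the first three claims. The last follows from $s\le\lceil s\rceil<s+1$.

(ii) Choose $\delta>0$ so that for $b\notin A(v)$ the distance from $v_b-\Lambda(v)$ to $\mathbb Z$ exceeds $2\delta$. If $\|v'-v\|_\infty<\delta$ and $|c-\Lambda(v)|\le\delta$, then

$$\sum_b\lceil v_b'-c\rceil=I(v)+\sum_{b\in A(v)}\lceil v'_b-c\rceil .$$

Both sides are nonincreasing in $c$ on all of $\mathbb R$, and $|\Lambda(v')-\Lambda(v)|<\delta$ by (i). The formula follows. ∎

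Fix integers $N\ge2$ and $d\ge1$, and put

$$\alpha=\frac1{200},\qquad\gamma=\frac\alpha N,\qquad\rho=\frac{\gamma}{3\sqrt N}.$$

The unknown is $x=(x_1,\dots,x_N)$, where $x_j=(z_{j1},\dots,z_{jN},w_j)$ consists of $N+1$ blocks in $\mathbb R^d$. The *data of link $j$* are unit vectors $e_{j1},\dots,e_{jN},p_j\in\mathbb R^d$ and offsets $o_{j1},\dots,o_{jN}\in[0,1]$. Define

$$r_j=\|x_j\|,\qquad a_j=\frac1{\sqrt N}\sum_b\langle e_{jb},z_{jb}\rangle,\qquad \omega_j=\langle p_j,w_j\rangle,\qquad t_j=a_j-\omega_j-\alpha r_j .$$

The masked version of $a_j$ is

$$\tilde a_j=\rho\sqrt N\,\Lambda(v_j),\qquad v_{jb}=\langle e_{jb},z_{jb}\rangle/\rho-o_{jb}.$$

By Lemma 4.1, $\tilde a_j$ is $\sqrt N$-Lipschitz and

$$|\tilde a_j-a_j|\le\gamma/3. \tag{6}$$

Moving $(z_{j1},\dots,z_{jN})$ by $\zeta\bar e_j$, where $\bar e_j=N^{-1/2}(e_{j1},\dots,e_{jN})$ is a unit vector, increases both $a_j$ and $\tilde a_j$ by exactly $\zeta$.

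Set $\tau_1=0$ and $\beta_1=\gamma$. For $1\le j<N$ set

$$\tau_{j+1}=\big(1+\alpha^2r_{j+1}-\alpha(t_j-2)_+\big)_+,$$

$$\beta_{j+1}=(j+1)\gamma\min\{1,(t_j-\tfrac12)_+\},$$

$$q_j=t_j-2-1/\alpha-\alpha r_{j+1}.$$

These definitions ensure that

$$q_j(x)>0\quad\Longrightarrow\quad\tau_{j+1}=0\text{ near }x. \tag{7}$$

Let $S(\xi,\tau)=(\xi-\tau)_+-(-\xi-\tau)_+$ denote soft thresholding, and put

$$\Gamma_i=S(\tilde a_i,\tau_i)+\sum_{j\ne i}S(a_j,\tau_j)+\beta_i,\qquad i=1,\dots,N .$$

The map $F=(F_0,F_1,\dots,F_N)$, with $F_0$ scalar and $F_j\in\mathbb R^d$ for $j\ge1$, is

$$\begin{aligned}
F_0&=\max_i\Gamma_i-2\alpha\sum_jr_j-2000N,\\
F_j&=\sqrt N\,\big(w_j+(q_j)_+\,p_j\big)\qquad(1\le j<N),\\
F_N&=\sqrt N\,w_N .
\end{aligned}\tag{8}$$

Thus $n=N(N+1)d$ and $m=Nd+1$. Locally, $F$ is a composition of piecewise affine maps and Euclidean norms, so it is strongly semismooth [10, Section 7.4].

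### 4.2. Regularity and the residual

**Lemma 4.2** For all data, $F$ has maximal rank on $\mathbb R^n$ with constants $(1/13,\,4\sqrt N)$.

Proof. For a vector $h$ split into links or into output blocks, write $\|h\|_1=\sum_j\|h_j\|$. Let $\mathcal H$ be the subspace of directions of the form $h_j=(\zeta_j\bar e_j,\eta_j)$, with $\zeta_j\in\mathbb R$ and $\eta_j\in\mathbb R^d$. Put $h_{N+1}=0$.

Let $\mathcal J$ consist of all matrices $V$, with row blocks $V_0,\dots,V_N$, that have the following two properties. First, $\|V\|\le4\sqrt N$. Second, there exist $\theta,\sigma\in[0,1]^N$ with

$$\theta_1=1,\qquad\theta_{j+1}\ge\sigma_j\ \ (j<N),\qquad\sigma_N=0, \tag{9}$$

such that for all $h\in\mathcal H$ and $1\le j\le N$,

$$\Big|V_0h-\sum_i\theta_i\zeta_i\Big|\le7\alpha\|h\|_1, \tag{10}$$

$$\Big\|\frac{V_jh}{\sqrt N}-\eta_j-\sigma_j\big(\zeta_j-\langle p_j,\eta_j\rangle\big)p_j\Big\|\le\alpha\big(\|h_j\|+\|h_{j+1}\|\big). \tag{11}$$

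The triples $(V,\theta,\sigma)$ form a compact convex set, so $\mathcal J$ is compact and convex.

*Step 1: $\partial F(x)\subset\mathcal J$ for all $x$.* It suffices to show that $F'(x)\in\mathcal J$ almost everywhere. At almost every $x$, all the Lipschitz functions used above are differentiable. Moreover, the derivative of each positive part $\varphi_+$ is $\mathbf 1_{\{\varphi>0\}}\varphi'$, and the derivative of each maximum or minimum is that of a term attaining it. Fix such an $x$, and an index $i$ at which $\Gamma_i(x)$ is maximal.

For every direction $h\in\mathbb R^n$ we have $|r_j'h|\le\|h_j\|$ and $|t_j'h|\le2\|h_j\|$. Therefore

$$\sum_j|\tau_j'h|\le3\alpha\|h\|_1,\qquad|\beta_i'h|\le2\alpha\|h\|_1 .$$

Let $\xi_j$ be the first argument of the $j$-th thresholding term in $\Gamma_i$. The derivative of this term is $\theta_j\xi_j'+\chi_j\tau_j'$, with $\theta_j\in\{0,1\}$ and $|\chi_j|\le1$. If $\tau_j=0$ near $x$, the term equals $\xi_j$ near $x$, and we take $\theta_j=1$. Including the penalty $2\alpha\sum_j r_j$, we get

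$$\Big|F_0'h-\sum_j\theta_j\,\xi_j'h\Big|\le7\alpha\|h\|_1 .$$

For $h\in\mathcal H$ we have $\xi_j'h=\zeta_j$, which gives (10).

Put $\sigma_j=\mathbf 1_{\{q_j>0\}}$ for $j<N$, and $\sigma_N=0$. Then (11) follows from (8), and (9) follows from (7).

Finally, only one $\xi_j$ is masked. So the same formulas, for general $h$, give

$$\|F_0'\|\le(2+7\alpha)\sqrt N,\qquad\|(F_1,\dots,F_N)'\|\le(1+\sqrt2+2\alpha)\sqrt N .$$

Hence $\|F'(x)\|\le4\sqrt N$.

*Step 2: the smallest singular value.* Let $V\in\mathcal J$. Consider the map $Wh=(V_jh/\sqrt N)_{j\ge1}$ on $\mathcal H$. By (11), $W=B+E$, where

$$(Bh)_j=\eta_j+\sigma_j\big(\zeta_j-\langle p_j,\eta_j\rangle\big)p_j$$

and $E$ has norm at most $2\alpha$ for both $\|\cdot\|$ and $\|\cdot\|_1$.

The map $R$ that sends $(u_j)_j$ to the direction with $\zeta_j=\langle p_j,u_j\rangle$ and $\eta_j=u_j$ satisfies $BR=\mathrm{Id}$. Its norm is at most $\sqrt2$ for both norms. Hence $Q=R(\mathrm{Id}+ER)^{-1}$ is a right inverse of $W$, with norm at most $1.44$ for both norms.

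Let $j$ be the first index with $\sigma_j\le1/2$. By (9), this index exists and $\theta_j\ge1/2$. Let $h^0\in\mathcal H$ be supported in link $j$, with $\zeta_j=1-\sigma_j$ and $\eta_j=-\sigma_jp_j$. Then $Bh^0=0$ and $\|h^0\|_1\le1$. The vector $h=h^0-QEh^0$ satisfies $Wh=0$ and $\|h-h^0\|_1\le3\alpha$. By (10),

$$V_0h\ge\tfrac14-3\alpha-7\alpha(1+3\alpha)\ge0.199,\qquad\|h\|\le1.015 .$$

Now let $y=(y_0,\hat y)\in\mathbb R\times\mathbb R^{Nd}$ and $\nu=\|V^Ty\|$. Pairing $V^Ty$ with $h$ gives $|y_0|\le6\nu$. By (10), $|V_0h'|\le1.035\sqrt N\|h'\|$ for all $h'\in\mathcal H$. So pairing $V^Ty$ with $Q\hat y$ gives

$$\sqrt N\|\hat y\|^2\le1.44\,\|\hat y\|\big(\nu+1.035\sqrt N|y_0|\big).$$

Thus $\|\hat y\|\le11\nu$, and $\|y\|\le13\nu$. ∎

Call a point $x$ *$f$-tame* if

$$|a_j|\le\alpha^2r_j\quad\text{and}\quad|\omega_j|\le\alpha^2r_j\qquad\text{for all }j\ge f .$$

An $f$-tame point with $f\le N$ is also $N$-tame.

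**Lemma 4.3** If $x$ is $N$-tame, then $\|F(x)\|>\frac12\|F(0)\|$.

Proof. At $x=0$ we have $F_j=0$ for $j\ge1$ and $0<\max_i\Gamma_i<1$. So $\|F(0)\|\le2000N$.

For $j<N$,

$$\frac{\|F_j\|}{\sqrt N}\ge\omega_j+q_j=a_j-\alpha r_j-\alpha r_{j+1}-202 .$$

Tameness gives $(a_N)_+\le\alpha^2r_N$. Writing $\hat F=(F_1,\dots,F_N)$ and summing, we obtain

$$\sum_j(a_j)_+\le\|\hat F\|+2\alpha\sum_jr_j+202N .$$

Since $S(\xi,\tau)\le\xi_+$, (6) gives $\max_i\Gamma_i\le\sum_j(a_j)_++1$. Therefore $F_0\le\|\hat F\|-1797N$, and $\|F(x)\|\ge1797N/\sqrt2>1000N$. ∎

### 4.3. What a query reveals

Define $F^{[f]}$ by the formulas for $F$, with three replacements:

* $t_j$ is replaced by $0$ for $j\ge f$;
* $a_j$ and $\tilde a_j$ are replaced by $0$ for $j>f$;
* $a_f$ is replaced by $\tilde a_f$.

The map $F^{[f]}$ depends on the data only through links $1,\dots,f-1$ and through the function $\tilde a_f$.

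**Lemma 4.4** If $x$ is $f$-tame, then $F=F^{[f]}$ near $x$.

Proof. For $j\ge f$ we have $t_j(x)\le0$, so $t_j<1/2$ near $x$. For $f\le j<N$ it follows that, near $x$,

$$\tau_{j+1}=1+\alpha^2r_{j+1},\qquad\beta_{j+1}=0,\qquad(q_j)_+=0 .$$

Thus the first replacement changes nothing near $x$.

For $j>f$, tameness and (6) give $|a_j|<\tau_j$ and $|\tilde a_j|<\tau_j$ near $x$. The corresponding thresholding terms vanish, so the second replacement changes nothing.

For the third replacement there are two cases. If $f>1$ and $t_{f-1}(x)<2$, then $\tau_f=1+\alpha^2r_f$ near $x$. Hence $S(a_f,\tau_f)=S(\tilde a_f,\tau_f)=0$ near $x$.

Otherwise, near $x$ we have $\beta_f=f\gamma$ and $\beta_i\le(f-1)\gamma$ for all $i\ne f$. By (6), the numbers $\Gamma_i-\beta_i$ differ from one another by at most $2\gamma/3$, both before and after the replacement. So in both maps the maximum is attained at $i=f$, and $\Gamma_f$ is not affected by the replacement. ∎

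Take $N$ so large that $k=\lfloor\alpha^4N/4\rfloor\ge1$, and set

$$T=Nk,\qquad\varepsilon_0=\alpha^2/2,\qquad d=T+\big\lceil10N(N+1)T/\varepsilon_0^2\big\rceil .$$

Choose all data independently, the unit vectors uniformly on the sphere and the offsets uniformly on $[0,1]$.

Fix an algorithm and its seed. Its *ideal run* consists of $N$ stages of $k$ queries each, where the queries of stage $f$ are answered for the map $F^{[f]}$ instead of $F$. Let $x^1,\dots,x^T$ be the queries of this run.

Suppose step $s$ belongs to stage $f$. Write $A_s$ and $I_s$ for $A(v_f)$ and $I(v_f)$ evaluated at $x^s$. By Lemma 4.1(ii), the answer at step $s$ is determined by

$$x^s,\quad\text{the data of links }1,\dots,f-1,\quad A_s,\quad I_s,\quad(e_{fb},o_{fb})_{b\in A_s}. \tag{12}$$

We say that a data vector is *known at step $s$* if it belongs to a link $j<f$, or if it is $e_{fb}$ with $b\in A_{s'}$ for an earlier step $s'$ of stage $f$.

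**Lemma 4.5** With probability at least $9/10$, for every $f$, all queries in stage $f$ of the ideal run are $f$-tame.

Proof. *Step 1: almost surely, each query makes at most one new index active.* Fix a step $s$ in stage $f$. Condition on all data except the offsets of link $f$. The answers in earlier stages do not depend on these offsets.

The record of the pairs $(A_{s'},I_{s'})$ at the earlier steps of stage $f$ has countably many possible values. Fix one of them, and let $D$ be the union of its sets $A_{s'}$. By (12), on the event that this record occurs, $x^s$ equals a fixed function of $(o_{fb})_{b\in D}$.

If two distinct indices $b,b'\notin D$ both lie in $A_s$, then $v_{fb}-v_{fb'}\in\mathbb Z$ at $x^s$. This confines $o_{fb}-o_{fb'}$ to a countable set determined by $(o_{fc})_{c\in D}$, which has probability zero. A union over records, pairs and steps proves the claim.

Consequently, at each step of stage $f$, at most $k$ vectors of link $f$ are known.

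*Step 2: unknown vectors are nearly orthogonal to the queries.* Let $e$ be one of the $N(N+1)$ data vectors, and condition on all other data. Let $u_s\in\mathbb R^d$ be the block of $x^s$ that is paired with $e$ if $e$ is unknown at step $s$, and let $u_s=0$ otherwise.

By (12), the run depends on $e$ only through the numbers $\langle e,u_s\rangle$ until $e$ becomes known. These numbers also determine when this happens. So each $u_s$ is a function of $\langle e,u_1\rangle,\dots,\langle e,u_{s-1}\rangle$.

Apply the Gram–Schmidt process, adding a new direction by a fixed rule whenever $u_s$ lies in the current span. This gives orthonormal vectors $\hat u_1,\dots,\hat u_T$ whose span contains every $u_s$, and each $\hat u_s$ is a function of the numbers $\langle e,\hat u_{s'}\rangle$ with $s'<s$. Given these numbers, the remaining component of $e$ is rotation invariant in the orthogonal complement of $\hat u_1,\dots,\hat u_{s-1}$. Hence $\mathbb E\langle e,\hat u_s\rangle^2\le1/(d-T)$.

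By Markov's inequality, the projection of $e$ onto the span has norm greater than $\varepsilon_0$ with probability at most $T/((d-T)\varepsilon_0^2)$. By the choice of $d$, with probability at least $9/10$ we have

$$|\langle e,u_s\rangle|\le\varepsilon_0\|u_s\|\qquad\text{for all data vectors }e\text{ and all }s .$$

*Step 3: tameness.* On this event, consider a query in stage $f$ and a link $j\ge f$. The vector $p_j$ is unknown, so $|\omega_j|\le\varepsilon_0r_j$. Split the sum defining $a_j$ into known and unknown vectors. The Cauchy–Schwarz inequality gives

$$|a_j|\le\big(\sqrt{k/N}+\varepsilon_0\big)r_j\le\alpha^2r_j .\qquad∎$$

We can now prove the main theorem.

**Theorem 4.1** There are absolute positive constants $c$, $C$ and $\kappa_0$ with the following property. For every $\kappa\ge\kappa_0$ there are dimensions $m<n\le C\kappa^{12}$ such that, for every randomized algorithm with a local oracle, some map $F:\mathbb R^n\to\mathbb R^m$ satisfies:

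(i) $F$ is strongly semismooth and has maximal rank on $\mathbb R^n$ with constants $(1,\kappa)$;

(ii) with probability at least $9/10$, each of the first $c\kappa^4$ queries $x$ has $\|F(x)\|>\frac12\|F(0)\|$.

Proof. Take $N=\lfloor(\kappa/52)^2\rfloor$. By Lemma 4.2, the map $13F$ satisfies (i) for all data. The factor 13 does not affect the other lemmas. For large $\kappa$ we have $T\ge c\kappa^4$ and $n=O(N^6)=O(\kappa^{12})$.

Fix the seed. On the event of Lemma 4.5, Lemma 4.4 and induction on $s$ show that the real run coincides with the ideal run for $T$ queries. All these queries are $N$-tame, so Lemma 4.3 applies to them.

The conclusion of (ii) therefore holds with probability at least $9/10$ over the data and the seed together. By averaging, it holds with this probability for some fixed data. ∎

**Corollary 4.1** Consider all maps $F:\mathbb R^n\to\mathbb R^m$, with arbitrary $m\le n$, that have maximal rank on $\mathbb R^n$ with constants $(1,\kappa)$. The number of calls to a local oracle that a randomized algorithm needs, in the worst case, to halve the residual with probability at least $1/2$ is $\Theta(\kappa^4)$ as $\kappa\to\infty$. This order is attained with function values and transposed Jacobian-vector products alone.

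Proof. Combine Theorem 4.1 with Theorem 3.1 and Markov's inequality. ∎

Randomization cannot be dropped from Theorem 3.1. This follows from a resisting-oracle argument of the kind used for Goldstein stationarity in [7, 11, 13], which we include for completeness.

**Proposition 4.1** Let $n\ge2$. For every deterministic algorithm with a local oracle that uses at most $e^{(n-1)/100}$ points, including $0$, there is a function $F:\mathbb R^n\to\mathbb R$ that equals $1$ at all these points and has maximal rank on $\mathbb R^n$ with constants $(1/5,3/2)$.

Proof. Fix a unit vector $e$. Answer each query $x^s$ as for the affine function $1+\langle e,x-x^s\rangle$.

A uniformly random unit vector $v\perp e$ satisfies $|\langle v,h\rangle|>\|h\|/5$ with probability at most $2e^{-(n-1)/50}$, for each fixed $h$ [2]. So some such $v$ satisfies $|\langle v,h\rangle|\le\|h\|/5$ for all differences $h$ of the points $x^s$. Put $u=(e+\sqrt{24}\,v)/5$ and

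$$\varphi(h)=\max\{\langle e,h\rangle,\ \langle u,h\rangle+\tfrac12\|h\|-\delta\},\qquad F(x)=1+\min_s\varphi(x-x^s).$$

For every nonzero difference $h$ we have $\varphi(h)\ge\|h\|/10-\delta$, which is positive for small $\delta>0$. Hence $F$ agrees near each $x^s$ with the announced affine function. Almost everywhere, its gradient lies in the convex set $\{g:\|g\|\le3/2,\ \langle g,u\rangle\ge1/5\}$. ∎

## 5. Final remarks

For Lipschitz systems of maximal rank with $m\le n$, the dimension-free randomized cost of halving the residual is of exact order $\kappa^4$. A projected gradient method attains this order without solving linear systems. Neither strong semismoothness nor access to the full generalized Jacobian improves the worst case.

Three questions are not settled here.

1. Our hard systems have many more unknowns than equations, and the mask $\tilde a_j$ uses this freedom. For square systems we prove only the upper bound, and the true exponent may be smaller.
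2. We have not shown that the factor $\log(1/\varepsilon)$ in Theorem 3.1 must multiply $\kappa^4$.
3. A smoothing function supplied in closed form, as in [22], carries nonlocal information about $F$. Theorem 4.1 does not apply to methods that are given such a function. It does apply whenever the smoothing has to be computed from local evaluations of $F$.

## References

[1] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. Math Program 2023; 199: 165-214.

[2] K. Ball. An elementary introduction to modern convex geometry. In: Flavors of Geometry. Cambridge University Press, 1997: 1-58.

[3] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. Math Program 2020; 184: 71-120.

[4] F. H. Clarke. Optimization and Nonsmooth Analysis. Wiley, New York, 1983.

[5] A. Cutkosky, H. Mehta and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML 2023.

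[6] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan and G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. NeurIPS 2022.

[7] Y. Ding and Y. Yuan. Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082, 2026.

[8] Y. M. Ermoliev, V. I. Norkin and R. J.-B. Wets. The minimization of semicontinuous functions: mollifier subgradients. SIAM J Control Optim 1995; 33: 149-167.

[9] M. Fabián and D. Preiss. On the Clarke's generalized Jacobian. Rend Circ Mat Palermo Suppl 1987; 14: 305-307.

[10] F. Facchinei and J.-S. Pang. Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York, 2003.

[11] M. I. Jordan, G. Kornowski, T. Lin, O. Shamir and M. Zampetakis. Deterministic nonsmooth nonconvex optimization. COLT 2023.

[12] G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

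[13] G. Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837, 2026.

[14] G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. J Mach Learn Res 2022; 23.

[15] B. Kummer. Newton's method for non-differentiable functions. In: Advances in Mathematical Optimization. Akademie-Verlag, Berlin, 1988: 114-125.

[16] A. S. Nemirovski and D. B. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.

[17] C. C. Paige and M. A. Saunders. LSQR: an algorithm for sparse linear equations and sparse least squares. ACM Trans Math Softw 1982; 8: 43-71.

[18] B. H. Pourciau. Analysis and optimization of Lipschitz continuous mappings. J Optim Theory Appl 1977; 22: 311-351.

[19] L. Qi and J. Sun. A nonsmooth version of Newton's method. Math Program 1993; 58: 353-367.

[20] S. M. Robinson. Stability theory for systems of inequalities, part II: differentiable nonlinear systems. SIAM J Numer Anal 1976; 13: 497-513.

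[21] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS 2016.

[22] Z. Yu, C. Liu and Y. Kong. A smoothing perturbed spectral projected gradient method for constrained semismooth equation with application. Adv Model Optim 2012; 14(3).

[23] N. Yudin and A. Gasnikov. Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355, 2026.

[24] J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. ICML 2020.

[25] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.
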